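# Boosting Past the Noise Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Under random classification noise, black-box boosting stops at an error equal to the noise rate. We show that this floor disappears when the weak learner can also handle a simple function of several copies of the target. If the function is a majority vote, the weak learner needs no noise tolerance: a class is efficiently agnostically learnable if and only if votes over it are efficiently weakly learnable without noise. If the function is a parity or a bounded threshold, a noise-tolerant weak learner can be boosted to any error $\epsilon$ in time polynomial in $1/\epsilon$, at every fixed noise rate. Together with an oracle separation, these results determine exactly which finite sets of gates allow a black-box booster to pass the noise rate.

## 1 Introduction

Without noise, weak and strong learnability are equivalent [20]. When each label is flipped independently with probability $\eta$, much less is known. The branching program booster of Kalai and Servedio [11] and the martingale booster of Long and Servedio [15] drive the error of a noise-tolerant weak learner down to any value above $\eta$. The error is measured against the true concept, so there is no statistical reason to stop there, and Long and Servedio name arbitrarily small error as the ideal goal. But Kalai and Servedio proved that if one-way functions exist, no efficient black-box booster achieves it. A similar floor holds for Massart noise [6].

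The lower bound rests on a simple difficulty. Suppose that the positive examples have probability below $\eta$. Then most examples that are *labeled* positive are in fact negative. However the booster filters its data, the weak learner can meet its guarantee by always predicting "negative."

This argument assumes that the weak learner is only ever asked about the target itself. A learner for a concept class can also be asked about other members of the class, and natural classes contain combinations of their own members. A parity of polynomials over $\mathbb F_2$ is a polynomial, and a majority vote of automata run on consecutive strings is an automaton. We ask when such closure properties restore the equivalence of weak and strong learning.

**1.1 Our contribution** We run the weak learner on *bags* $(x_1,\dots,x_k)$ of instances, with the target $G(c(x_1),\dots,c(x_k))$ for a gate $G$. Write $\mathcal G\circ C$ for the class of these targets, with $G\in\mathcal G$ and $c\in C$. All of our results hold for arbitrary distributions.

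1. **Votes** (Theorem 2). $C$ is agnostically learnable in polynomial time if and only if votes over $C$ are weakly learnable in polynomial time *without noise*. For automata, formulas, branching programs and circuits, noise-free weak learning is therefore equivalent to agnostic learning. Agnostically learning one halfspace is equivalent to PAC learning votes of halfspaces, and likewise for conjunctions and parities.

2. **Parities and bounded thresholds** (Theorem 3). A noise-tolerant weak learner for either kind of gate over $C$ yields a learner for $C$ with any error $\epsilon$, in time polynomial in $1/\epsilon$, at every fixed $\eta<1/2$. In particular, the noise rate is not a floor for polynomials over $\mathbb F_2$, for DNF formulas, or for decision trees. (For the last two, a reduction that stays inside the class is polynomial for each fixed $\epsilon$.)

3. **A classification** (Theorem 5). Every finite set of gates falls under one of these two results, unless it consists only of disjunctions, only of conjunctions, or only of unary functions. In those three cases the floor remains, relative to an oracle.

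The second result is the hardest. A parity is balanced only on bags of size at least about $1/\epsilon$, and the parity of that many noisy labels has exponentially small correlation with the truth. We label bags in a different way. The new labels have inverse-polynomial correlation with the truth, and on all but a tiny fraction of bags they follow the classification noise model exactly.

**1.2 Organization** Section 2 gives definitions. Section 3 outlines the method and relates it to earlier work. Section 4 presents the version of martingale boosting that we use. Section 5 treats weak learners that tolerate no noise, and Section 6 treats noise-tolerant weak learners. Section 7 proves the classification.

## 2 Preliminaries

A class $C$ consists of sets $C_n$ of functions $\{0,1\}^n\to\{0,1\}$, for $n\ge2$. Size parameters are absorbed into $n$ by padding. For example, the class of DNF formulas has $n$ variables and at most $n$ terms.

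The oracle $EX(c,\mathcal D,\eta)$ draws $x$ from $\mathcal D$ and returns $(x,y)$, where $y$ is $c(x)$ flipped independently with probability $\eta$. We write $\mathcal D^+$ and $\mathcal D^-$ for $\mathcal D$ conditioned on $c=1$ and on $c=0$.

For a distribution $P$ over labeled examples, let $\mathrm{err}_P(h)=\Pr_P[h(x)\ne y]$, and let $\mathrm{Cov}_P(h,y)$ be the covariance of $h(x)$ and $y$. The class $C$ is *agnostically learnable* if, for every $P$, a hypothesis $h$ with $\mathrm{err}_P(h)\le\min_{c\in C_n}\mathrm{err}_P(c)+\epsilon$ can be found with probability $1-\delta$ in time $\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$.

A *gate* is a function $G:\{0,1\}^k\to\{0,1\}$. The function $G\circ c$ maps a bag $\mathbf x=(x_1,\dots,x_k)$ to $G(c(x_1),\dots,c(x_k))$. We use three families of gates, each with arbitrary $k$:

- $\mathrm{VOTE}$ contains the gates "at least $r$ inputs equal 1," for $1\le r\le k$.
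- $\mathrm{XOR}$ contains the parity of all $k$ inputs.
- $\mathrm{THR}_R$ contains the gates "at least $r$ inputs equal $v$," for $r\le R$ and $v\in\{0,1\}$.

**Definition 1.** *A* weak learner *for $\mathcal G\circ C$ is an algorithm with the following property, for some integer constant $a\ge1$. Given $n$, $k$ and noise-free examples of any $G\circ c$ under any distribution on bags, it runs in time $(nk)^a$. With probability at least $1/2$ it outputs a hypothesis that agrees with $G\circ c$ with probability at least $\frac12+(nk)^{-a}$.*

*A* noise-tolerant weak learner *is also given $\rho\in(0,1]$, receives examples with noise rate exactly $(1-\rho)/2$, and meets the same guarantee in time $(nk/\rho)^a$.*

As in [11, 15], the advantage does not depend on the noise rate.

Algorithms are uniform, and time bounds also cover the evaluation of hypotheses. We clock all subroutines, so they halt even on inputs that violate their promises. Rejection sampling from an event of inverse-polynomial probability is cut off after polynomially many attempts. This changes probabilities by an exponentially small amount, which we ignore.

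## 3 High-level structure of the boosting algorithm

The outer loop builds a branching program in the manner of [15]. The path of an example depends only on $x$. Consequently, if the data has classification noise, then so does the data reaching each node.

At a node we need a hypothesis that has positive *covariance* with the label. Constant hypotheses have covariance zero, so this requirement is meaningful even when one label is rare. We obtain such a hypothesis in three steps.

1. Form bags of examples that reach the node, and give the bags artificial labels, so that they look like examples of a nearly balanced target $G\circ c$.
2. Run the weak learner. Since its target is balanced, its hypothesis must respond to the composition of the bag.
3. Fix all but one position of the bag at random, leaving a hypothesis on single instances.

The third step is the usual hybrid argument.

**Lemma 1.** *Let $A,A'$ be distributions on instances, and let $H$ be a 0/1-valued function on bags with $|\mathbf E_{A^k}H-\mathbf E_{A'^k}H|\ge\Delta$. Choose a position $i$ uniformly. Fill the earlier positions from $A$ and the later ones from $A'$, and let $h$ be the resulting function of $x_i$. With probability at least $\Delta/(2k)$ we have $|\mathbf E_Ah-\mathbf E_{A'}h|\ge\Delta/(2k)$.*

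*Proof.* By telescoping, the mean of $\mathbf E_Ah-\mathbf E_{A'}h$ is $(\mathbf E_{A^k}H-\mathbf E_{A'^k}H)/k$. So $|\mathbf E_Ah-\mathbf E_{A'}h|$ lies in $[0,1]$ and has mean at least $\Delta/k$. The claim follows. ◻

**3.1 Relation to previous work** It is known that a stronger kind of weak learner can be boosted past the noise rate. This holds for statistical query learners [1], for the strengthened weak learners of [11], and for learners that guarantee correlation or area under the ROC curve [9, 16]. Weak agnostic learners can be boosted as well [10]. Section 4 is a short variant of these branching program results, and we do not claim it as new. Our contribution is to *construct* the stronger kind of learner from an ordinary one.

Boneh and Lipton [3] and Prairie and Tan [18] use closure under XOR for boosting without noise. Blum and Kalai [2] reduce learning from bags to learning with noise, which is the opposite direction from ours.

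The easy direction of Theorem 2, that agnostic learning gives PAC learning of votes, goes back to [12, 14]. To our knowledge the converse has not been published. The general reduction from agnostic to realizable learning in [8] enumerates labelings and is not efficient. Our proof has several antecedents. Daniely [5] takes majorities to reduce the noise in random XOR constraints, and Kothari and Livni [13] obtain weak agnostic learners by a hybrid argument. Bouland et al. [4] show that composition with a gapped majority turns large approximate degree into large threshold degree.

Section 6 matches the low moments of mixtures of binomial distributions. That idea comes from lower bounds for estimating properties of distributions [19, 22]. Here it is used in an algorithm, to simulate an example oracle.

## 4 Boosting a correlator

Let $\mathcal P$ be a set of pairs $(P,c)$, where $P$ is a distribution over labeled examples and $c$ is a concept. We assume that $\mathcal P$ is closed under conditioning $P$ on an event that depends only on $x$.

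**Definition 2.** *A* correlator *for $\mathcal P$ is given $n$, $\tau$ and examples from $P$, and outputs a 0/1-valued $h$ in time $\mathrm{poly}(n/\tau)$. For some inverse polynomial $\alpha=\alpha(n/\tau)\le1/4$, it satisfies*
$$\Pr[\mathrm{Cov}_P(h,y)\ge\alpha]\ge\alpha$$
*whenever $(P,c)\in\mathcal P$ and $\mathrm{Cov}_P(c,y)\ge\tau$.*

The success probability may be small, so a correlator can guess any parameter that has polynomially many possible values.

The booster makes each example walk on the integers. The steps have mean zero, so after $T$ steps the position is typically at most $\sqrt T$ in absolute value. Each successful call to the correlator adds to the covariance between position and label, so few calls can succeed. At most nodes, therefore, $c$ predicts the label no better than a constant does.

**Theorem 1.** *Suppose that $\mathcal P$ has a correlator. Then there is an algorithm running in time $\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$ that, for every $(P,c)\in\mathcal P$, outputs with probability $1-\delta$ a hypothesis $f$ with $\mathrm{err}_P(f)\le\mathrm{err}_P(c)+\epsilon$. It calls the correlator with $\tau=\epsilon/16$.*

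*Proof.* Put $T=\lceil(16/(\alpha\epsilon))^2\rceil$ and $\zeta=\alpha\epsilon/16$. We define integer positions $Z_t(x)\in[-t,t]$, starting from $Z_0=0$. A *node* at level $t$ is a set $S=\{x:Z_t(x)=i\}$, and $P_S$ is $P$ conditioned on $S$. Call $S$ *useful* if $P(S)\ge\epsilon/(16T)$ and $\mathrm{Cov}_{P_S}(c,y)\ge\tau$.

At each node we draw a fresh polynomial-size sample and keep the examples in $S$. If there are too few, we take $h_S=0$ and leave the positions in $S$ unchanged. Otherwise we run the correlator polynomially many times on these examples, and we add the zero function to the resulting candidates. We let $h_S$ be the candidate with the largest estimated covariance. Finally we take one more instance $x_S$ from $P_S$ and set
$$Z_{t+1}(x)=Z_t(x)+h_S(x)-h_S(x_S)\qquad(x\in S).$$

By Hoeffding's inequality, polynomial sample sizes ensure two things. With probability $1-\zeta/4$, all estimates made at $S$ are accurate to within $\zeta/4$. If $S$ is useful, then with probability $1-\zeta/4$ there are enough examples and some candidate has covariance at least $\alpha$. All covariances lie in $[-\frac14,\frac14]$, so given the earlier levels,
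$$\mathbf E[\mathrm{Cov}_{P_S}(h_S,y)]\ge\alpha\cdot\mathbf 1[S\text{ is useful}]-\zeta.\tag{1}$$

Now let $(x,y)$ be a fresh example, and take expectations over both it and the algorithm. Given the earlier levels and the node $S$ containing $x$, the step $Z_{t+1}-Z_t$ has mean zero and absolute value at most 1. Hence $\mathbf E[Z_T^2]\le T$. Under the same conditioning, the mean of $(Z_{t+1}-Z_t)y$ is the left side of (1). Writing $\mu_t$ for the total probability of the useful nodes at level $t$, we obtain
$$\sum_{t<T}(\alpha\mathbf E\mu_t-\zeta)\le\mathbf E[Z_Ty]\le\sqrt T.$$
So some level $t<T$ has $\mathbf E\mu_t\le\epsilon/8$.

Consider a node at this level in which $c$ and $y$ have means $u$ and $m$. Then
$$\mathrm{err}_{P_S}(c)=u(1-m)+(1-u)m-2\mathrm{Cov}_{P_S}(c,y)\ge\min(m,1-m)-2\mathrm{Cov}_{P_S}(c,y).$$
Labeling each node with its more likely label therefore gives error at most $\mathrm{err}_P(c)+W$, where
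$$W=2\sum_SP(S)\max(0,\mathrm{Cov}_{P_S}(c,y)).$$
The nodes of probability below $\epsilon/(16T)$ have total probability at most $\epsilon/8$. Thus $\mathbf EW\le2\tau+\frac12(\frac\epsilon8+\frac\epsilon8)=\frac\epsilon4$, and $W\le\epsilon/2$ with probability at least $1/2$.

Repeat the construction $O(\log(1/\delta))$ times. On a fresh sample, minimize the empirical error over all labelings of all levels of all runs. This only requires a majority vote in each node. There are $2^{\mathrm{poly}}$ labelings, so a polynomial-size sample estimates all of their errors to within $\epsilon/4$. The theorem follows. ◻

## 5 Boosting a weak learner that tolerates no noise

Suppose that $c$ is positively correlated with $y$. Then a large bag of examples labeled 1 almost surely contains more instances with $c=1$ than a large bag of examples labeled 0. So if we *choose* a label first and fill the bag to match it, the label is almost always the value of a vote.

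**Theorem 2.** *For every class $C$ the following are equivalent.*

*(a) $C$ is agnostically learnable.*

*(b) The functions $\mathbf 1[c_1(x_1)+\dots+c_k(x_k)\ge r]$, with $c_1,\dots,c_k\in C_n$, are PAC learnable without noise in time polynomial in $n$, $k$, $1/\epsilon$ and $\log(1/\delta)$.*

*(c) $\mathrm{VOTE}\circ C$ has a weak learner.*

*Proof.* Clearly (b) implies (c). To see that (c) implies (a), we build a correlator for the set of all pairs $(P,c)$ with $c\in C$, and apply Theorem 1.

Suppose that $\mathrm{Cov}_P(c,y)\ge\tau$. Let $m=\Pr[y=1]$, let $P_b$ be the distribution of $x$ given $y=b$, and let $q_b=\mathbf E_{P_b}c$. Every $h$ satisfies
$$\mathrm{Cov}_P(h,y)=m(1-m)(\mathbf E_{P_1}h-\mathbf E_{P_0}h).\tag{2}$$
Taking $h=c$ gives $m(1-m)\ge\tau$ and $q_1-q_0\ge4\tau$. In particular, both $P_0$ and $P_1$ can be sampled efficiently.

Let $k$ be the least positive integer with $e^{-8k\tau^2}\le(nk)^{-a}/4$, and put $\gamma=(nk)^{-a}$. Then $k=O(\tau^{-2}\log(n/\tau))$. To generate an example for the weak learner, choose a uniform bit $b$, draw a bag from $P_b^k$, and label it $b$.

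Let $G$ be the vote with threshold $\lceil k(q_0+q_1)/2\rceil$. The algorithm does not need to know $G$. By Hoeffding's inequality,
$$\Pr[b\ne(G\circ c)(\mathbf x)]\le e^{-8k\tau^2}\le\gamma/4.$$
The weak learner reads at most $1/\gamma$ examples. Its input is therefore within total variation distance $1/4$ of a noise-free sample of $G\circ c$ under $\frac12(P_0^k+P_1^k)$.

So with probability at least $1/4$, the output $H$ has advantage $\gamma$ for $G\circ c$. In that case $H$ predicts $b$ with probability at least $\frac12+\frac{3\gamma}4$, which implies $\mathbf E_{P_1^k}H-\mathbf E_{P_0^k}H\ge\gamma$. Apply Lemma 1, and negate the result with probability $1/2$. By (2), we obtain covariance at least $\tau\gamma/(2k)$ with overall probability at least $\gamma/(16k)$. This is a correlator.

That (a) implies (b) follows from the discriminator argument of [7]. Let $f$ be the target, with $1\le r\le k$, and let bars denote $\pm1$ versions of functions. Every bag satisfies
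$$\bar f\cdot\Big(\sum_i\bar c_i(x_i)-(2r-k-1)\Big)\ge1.$$
Since $|2r-k-1|<k$, taking expectations shows that a constant or some $c_i(x_i)$ has advantage at least $1/(4k)$. Run the agnostic learner on $(x_i,f(\mathbf x))$ for each $i$, with $\epsilon=1/(8k)$. Testing its outputs and the two constants finds a hypothesis with advantage $1/(16k)$. Noise-free boosting [20] now gives (b). ◻

An agnostic learner reaches any error $\epsilon$ with respect to $c$ under random or Massart noise, in time polynomial in $1/\epsilon$ and $1/(1-2\eta)$. So Theorem 2 removes the floor in both models. It also identifies several pairs of well-studied problems.

**Corollary 1.** *(i) For deterministic finite automata, Boolean formulas, branching programs and circuits, noise-free weak learnability is equivalent to agnostic learnability.*

*(ii) Halfspaces are agnostically learnable if and only if votes of polynomially many halfspaces are PAC learnable without noise in polynomial time. The same holds for conjunctions and for parities.*

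*Proof.* In (i), a vote over $k$ copies of $c$ has a representation of size $\mathrm{poly}(nk)$ in the same class. An automaton, for example, reads the instances in turn while recording its position and the count so far.

In (ii), $G\circ c$ is a vote of $k$ members of the class on $nk$ variables. Conversely, a vote on a common input is the case $x_1=\dots=x_k$ of Theorem 2(b). ◻

## 6 Boosting a noise-tolerant weak learner

The parity of a bag cannot be made predictable by adjusting the proportions in it, so the preceding argument does not apply to XOR. We will supply labels that are only slightly correlated with the truth. The difficulty is that the weak learner's guarantee requires this correlation to be *the same on every bag*.

Throughout this section, $\beta\in(0,1)$ is a rational constant with $\beta\le1-2\eta$, and $\Lambda=700/\beta$. Implied constants may depend on $\beta$ and $a$.

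Let $v$ be a label with $p=\Pr_{\mathcal D}[c=v]\le1/2$, and assume $p>0$. Call an instance *rare* if $c(x)=v$. Let $\mathcal D_q$ be the mixture of $\mathcal D^+$ and $\mathcal D^-$ in which rare instances have probability $q$, so that $\mathcal D_p=\mathcal D$. Let $j(\mathbf x)$ be the number of rare instances in a bag. Our gates are symmetric, so the $\pm1$ version of $G\circ c$ has the form $g(j(\mathbf x))$.

**6.1 Manufacturing classification noise** The noisy labels let us sample $\mathcal D_q$ for every $q$ in a short interval below $p$. We choose $q$ at random from this interval, draw the whole bag from $\mathcal D_q$, and let the label depend only on $q$. With $J+1$ possible values of $q$, we can prescribe the noise on all bags with at most $J$ rare instances.

This costs a factor exponential in $J$ in the correlation. However, the probability of more than $J$ rare instances decays like $1/J!$, which is faster than any exponential.

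Given $0<u\le1/2$ and an integer $J\ge1$, define
$$t_i=\frac u{1-u}\Big(1-\frac{\beta i}{2J}\Big),\qquad q_i=\frac{t_i}{1+t_i}\qquad(0\le i\le J).$$
Then $u/2\le q_i\le u=q_0$. Call a probability vector $(\pi_0,\dots,\pi_J)$ *admissible* if every $\pi_i\ge1/(4(J+1))$. Such a vector defines a distribution $Q=\sum_i\pi_i\mathcal D_{q_i}^k$ on bags.

**Lemma 2.** *Let $J\ge ku$, let $\pi$ be admissible, let $g$ be $\pm1$-valued, and put $\rho=\Lambda^{-J}$. From these parameters one can compute, in time polynomial in $k$, $J$ and their bit lengths, numbers $m_0,\dots,m_J\in[-1,1]$ with the following property.*

*Draw $i$ from $\pi$. Then independently draw $\mathbf x$ from $\mathcal D_{q_i}^k$ and $z\in\{\pm1\}$ with mean $m_i$. We have*
$$\mathbf E[z\mid\mathbf x]=\rho\,g(j(\mathbf x))\quad\text{whenever }j(\mathbf x)\le J,$$
*and $\Pr[j(\mathbf x)>J]\le(eku/J)^J$.*

*Proof.* Put $w_i=\pi_i(1-q_i)^k$ and $M_j=\sum_iw_it_i^j$. Note that $M_j\le t_0^j$.

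Under $\mathcal D_q^k$, a bag with $j$ rare instances has probability $q^j(1-q)^{k-j}$ times a factor that does not depend on $q$. By Bayes' rule, $\Pr[i\mid\mathbf x]=w_it_i^j/M_j$. It is therefore enough to solve
$$\sum_im_iw_it_i^j=\rho\,g(j)M_j\qquad(0\le j\le J),\tag{3}$$
where we set $g(j)=1$ for $j>k$.

Write the Lagrange polynomials as
$$\prod_{l\ne i}\frac{s-t_l}{t_i-t_l}=\sum_{j=0}^J\ell_{ij}s^j.$$
Interpolating the monomial $s^j$ shows that $\sum_it_i^j\ell_{ij'}=\mathbf 1[j=j']$ for $j,j'\le J$. Hence (3) is solved by
$$m_i=\frac\rho{w_i}\sum_j\ell_{ij}\,g(j)M_j.$$

It remains to bound $m_i$. The points $t_i$ have spacing $\beta t_0/(2J)$, and $i!(J-i)!\ge J!/2^J\ge(J/2e)^J$. So
$$\sum_j|\ell_{ij}|\,t_0^j\le\prod_{l\ne i}\frac{t_0+t_l}{|t_i-t_l|}\le\frac{(4J/\beta)^J}{i!(J-i)!}\le\Big(\frac{8e}\beta\Big)^J.$$
Since $1-q\ge4^{-q}$ on $[0,\frac12]$, we also have $w_i\ge4^{-ku}/(4(J+1))\ge32^{-J}$. Thus $|m_i|\le\rho\,(256e/\beta)^J\le1$.

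Finally, a union bound gives $\Pr[j(\mathbf x)\ge J]\le\binom kJu^J\le(eku/J)^J$. ◻

**6.2 Choosing a balanced gate** Lemma 2 is efficient when $ku$, which bounds the expected number of rare instances in a bag, is at most logarithmic. The bag itself may be large. The next lemma shows that this leaves enough room to balance the target.

**Lemma 3.** *Let $\mathcal G$ be $\mathrm{XOR}$ or $\mathrm{THR}_R$ with $R=200/\beta^2$, and let $\tau\le u\le1/2$. One can efficiently find $k$ with $ku=O(\log(n/\tau))$ and a $k$-input gate $G\in\mathcal G$ such that, for every $J\ge1$, an efficiently computable admissible $\pi$ gives*
$$|\mathbf E_Q\,g(j(\mathbf x))|\le(nk)^{-a}.$$
*For $\mathrm{THR}_R$ one can take $k=\lceil192/(\beta^2u)\rceil$.*

*Proof.* For XOR, let $L$ be the least positive integer with $e^{-L}\le(n\lceil L/\tau\rceil)^{-a}$. Then $L=O(\log(n/\tau))$. Take $k=\lceil L/u\rceil$ and let $\pi$ be uniform. We have
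$$|\mathbf E_Qg|=\sum_i\pi_i(1-2q_i)^k\le(1-u)^k\le e^{-L}\le(nk)^{-a}.$$

For $\mathrm{THR}_R$, note that $q_0$ and $q_J$ do not depend on $J$, and that
$$q_0-q_J=\frac{t_0-t_J}{(1+t_0)(1+t_J)}\ge\frac{\beta u}4.$$
Let $G$ test whether at least $r=\lceil k(q_0+q_J)/2\rceil$ inputs equal $v$. Then $r\le\lceil ku\rceil\le R$. Since $ku/(k\beta u/8)^2\le1/3$, Chebyshev's inequality shows that $G\circ c$ accepts with probability at least $2/3$ under $\mathcal D_{q_0}^k$ and at most $1/3$ under $\mathcal D_{q_J}^k$.

Spread weight $1/4$ uniformly over $0,\dots,J$. If the remaining weight is placed on index $J$, the acceptance probability is at most $1/2$. If it is placed on index $0$, the acceptance probability is at least $1/2$. Solving one linear equation gives a split for which it is exactly $1/2$. ◻

**6.3 The correlator** We now combine the two lemmas. The probabilities needed for sampling are unknown, but inverse-polynomial accuracy suffices, so they can be guessed.

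**Theorem 3.** *Fix $\beta$, and let $\mathcal G$ be $\mathrm{XOR}$ or $\mathrm{THR}_{200/\beta^2}$. Suppose that $\mathcal G\circ C$ has a noise-tolerant weak learner. Then there is an algorithm that, given $EX(c,\mathcal D,\eta)$ for any $c\in C_n$, any $\mathcal D$ and any $\eta\le(1-\beta)/2$, runs in time $\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$ and with probability $1-\delta$ outputs $f$ with*
$$\Pr_{\mathcal D}[f(x)\ne c(x)]\le\epsilon.$$
*In the threshold case, all bags have size $O(1/\epsilon)$.*

*Proof.* Let $\mathcal P$ consist of the pairs $(P,c)$ in which $P$ is the distribution of such an oracle. This set is closed under conditioning on $x$. We have
$$\mathrm{err}_P(f)-\mathrm{err}_P(c)=(1-2\eta)\Pr_{\mathcal D}[f\ne c].$$
So it suffices to build a correlator and apply Theorem 1 with $\beta\epsilon$ in place of $\epsilon$.

Every $h$ satisfies $\mathrm{Cov}_P(h,y)=(1-2\eta)p(1-p)(\mathbf E_{\mathcal D^+}h-\mathbf E_{\mathcal D^-}h)$. Suppose that $\mathrm{Cov}_P(c,y)\ge\tau$. Then $p\ge\tau$, and for all $q,q'$,
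$$|\mathrm{Cov}_P(h,y)|\ge\tau\,|\mathbf E_{\mathcal D_q}h-\mathbf E_{\mathcal D_{q'}}h|.\tag{4}$$

*Parameters.* For a given $u\in[\tau,\frac12]$, take $k$ and $G$ from Lemma 3 and put $\gamma=(nk)^{-a}$. Let $J$ be the least integer with
$$J\ge3ku\Lambda^{a+1}\qquad\text{and}\qquad\rho:=\Lambda^{-J}\le\gamma/8.$$
Take $\pi$ from Lemma 3. Since $J=O(\log(n/\tau))$, both $1/\rho$ and the weak learner's time bound $N=1/(\gamma\rho^a)$ are polynomial in $n/\tau$. Lemma 2 gives
$$\Pr_Q[j(\mathbf x)>J]\le\rho^{a+1}\le\frac1{8N}\le\frac{\rho\gamma}8.\tag{5}$$
These polynomial bounds are uniform in $u$. We can therefore fix an inverse polynomial $\xi$, with $1/\xi$ an even integer, such that $\xi\le1/(16kN)$ for every $u$.

*Sampling.* The noisy label differs from $v$ with probability at least $1/2$. Given this event, $x$ has distribution $\mathcal D_{p'}$, where
$$\frac{p'}{1-p'}=\frac\eta{1-\eta}\cdot\frac p{1-p}\le(1-\beta)\frac p{1-p}.$$
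The correlator guesses $v$, the value $u$ of $p$ rounded up to a multiple of $\xi$, and the value $u'$ of $p'$ rounded down to a multiple of $\xi$. All three guesses are correct with inverse-polynomial probability, and we assume that they are.

Then $u'\le q_i\le u$, so $q_i=\theta_iu+(1-\theta_i)u'$ for a known $\theta_i\in[0,1]$. Mixing $\mathcal D_p$ and $\mathcal D_{p'}$ with these weights lets us sample $\mathcal D_{\tilde q_i}$, where $|\tilde q_i-q_i|\le\xi$.

*Running the weak learner.* Generate labeled bags as in Lemma 2, with $\tilde q_i$ in place of $q_i$. Give them to the weak learner along with the parameter $\rho$.

Using $\tilde q_i$ changes the distribution of $N$ bags by at most $Nk\xi\le1/16$ in total variation. Lemma 2 and (5) then show that the learner's input is within $1/16+1/8$ of a sample from $EX(G\circ c,Q,(1-\rho)/2)$. So with probability at least $1/4$ its output $H$, written with values $\pm1$, satisfies $\mathbf E_Q[Hg]\ge2\gamma$. Assume that it does.

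*Extracting a hypothesis.* Put $H_i=\mathbf E_{\mathcal D_{q_i}^k}H$. By Lemma 3, $\mathbf E_Q[g\cdot(H-H_0)]\ge\gamma$. In the ideal experiment of Lemma 2, inequality (5) gives
$$\sum_i\pi_im_i(H_i-H_0)=\mathbf E[z(H-H_0)]\ge\rho\gamma-4\Pr_Q[j(\mathbf x)>J]\ge\frac{\rho\gamma}2.$$
Hence $|H_i-H_0|\ge\rho\gamma/2$ for some $i$, which the correlator guesses.

Replacing $q_i,q_0$ by $\tilde q_i,\tilde q_0$ changes this gap by at most $4k\xi\le\rho\gamma/4$. So the 0/1 version of $H$ has a gap of at least $\rho\gamma/8$ between $\mathcal D_{\tilde q_i}^k$ and $\mathcal D_{\tilde q_0}^k$. Apply Lemma 1, and negate the result with probability $1/2$. By (4), with inverse-polynomial probability we obtain covariance at least $\tau\rho\gamma/(16k)$. This is a correlator.

The bound on the bag size follows from Lemma 3, since $u\ge\tau=\beta\epsilon/16$. ◻

**Corollary 2.** *Fix a noise rate $\eta<1/2$.*

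*(i) For polynomials over $\mathbb F_2$ of a given degree, or with polynomially many monomials, a noise-tolerant weak learner yields error $\epsilon$ in time $\mathrm{poly}(n,1/\epsilon)$.*

*(ii) A noise-tolerant weak learner for DNF yields error $\epsilon$ for decision trees in time $\mathrm{poly}(n,1/\epsilon)$.*

*(iii) For DNF, and for decision trees, a noise-tolerant weak learner yields error $\epsilon$ for the same class in polynomial time, for every fixed $\epsilon>0$.*

*Proof.* The classes in (i) are closed under XOR.

For (ii), both a tree with $n$ leaves and its negation are DNF formulas with at most $n$ terms. So a gate from $\mathrm{THR}_R$ applied to $k$ copies of the tree is a DNF formula with at most $(kn)^R$ terms.

In (iii), the bag size $k$ is bounded by a constant. Any function of $k$ trees has a tree with at most $n^k$ leaves, and any monotone function of $k$ DNF formulas has a DNF formula with at most $(n+1)^k$ terms. Each threshold gate is monotone or the negation of a monotone gate, and a negation is handled by flipping the labels. ◻

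## 7 Which gates suffice

Disjunctions alone are not enough. If the negative examples are rare, then taking a disjunction only makes them rarer. We make this precise by adapting the biased-function construction of [11]. Let $\mathcal G_\vee$ contain the disjunctions of arbitrary subsets of the inputs, and their negations.

**Theorem 4.** *For all $0<\epsilon<\eta<1/2$ there are an oracle and a class $C$ such that, relative to the oracle, $\mathcal G_\vee\circ C$ has a noise-tolerant weak learner, but no polynomial-time algorithm learns $C$ to error $\epsilon$ at noise rate $\eta$.*

*Proof.* Choose $p\in(\epsilon,\eta)$ and put
$$q^*=\frac{p(1-\eta)}{p(1-\eta)+(1-p)\eta}.$$
Then $p\le q^*<1/2$. Fix constants $q^*<\theta<\theta'<1/2$.

Let $C_n=\{c_n\}$, where each value of $c_n$ is independently 0 with probability $p$. Choose a uniform key $K_n\in\{0,1\}^n$. The oracle answers two kinds of queries:

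- Given $(K_n,x)$, it returns $c_n(x)$.
- Given $n$ distinct strings of length $n$, at least $\theta n$ of which are zeros of $c_n$, it returns $K_n$.

On all other queries it returns $\bot$.

*The weak learner.* The learner first draws polynomially many bags and lets $Y$ be the set of instances in them. With probability $0.99$, every string outside $Y$ then has probability at most $1/(600kn^2)$ in every position.

It forms a list containing the events $\{x_i=s\}$ and $\{x_i\notin Y\}$, for all $i\le k$ and $s\in Y$. For each $i$ it also tries to collect $n$ fresh values of $x_i$ outside $Y$, and submits them to the oracle. If it receives the key, it adds the events $\{c_n(x_i)=1\}$ to the list. Its candidate hypotheses are the constants, the indicators of the listed events, and their negations.

By symmetry we may assume that the target is $F=\bigvee_{i\in I}c_n(x_i)$. If $\Pr[F=1]<1/3$, a constant has advantage at least $1/6$. Otherwise fix $i\in I$ with $\Pr[c_n(x_i)=1]\ge1/(3k)$. There are three cases.

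1. Suppose $\Pr[x_i\notin Y]<1/(6k)$. Then some $s\in Y$ with $c_n(s)=1$ has $\Pr[x_i=s]\ge1/(6k|Y|)$, and $F=1$ on this event.
2. Suppose instead that $\Pr[x_i\notin Y]\ge1/(6k)$ and $\Pr[c_n(x_i)=0\mid x_i\notin Y]\le\theta'$. Then $F=1$ with probability at least $1-\theta'$ on the event $\{x_i\notin Y\}$.
3. In the remaining case, the $n$ collected values are distinct with probability at least $0.99$, and they contain at least $\theta n$ zeros with probability $1-o(1)$. The learner then receives the key, and $F=1$ on the event $\{c_n(x_i)=1\}$.

In each case some listed event has inverse-polynomial probability, and $F=1$ on at least a $1-\theta'$ fraction of it. Predicting 1 on this event, and the better constant elsewhere, gives a candidate with inverse-polynomial advantage. Testing the candidates on $\mathrm{poly}(nk/\rho)$ noisy examples finds one with at least half that advantage. The keys for finitely many small $n$ can be built into the learner.

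*The lower bound.* Fix a learner with polynomial running time $T$, including the evaluation of its hypothesis on one test instance. Let $\mathcal D$ be uniform, and fix the oracle at all lengths other than $n$. Consider the *null run*, in which every query at length $n$ is answered $\bot$.

Except with probability $2^{-\Omega(n)}$, the training and test instances are all distinct. Condition on these instances, on the noisy training labels and on the learner's coins. This determines all queries in the null run. The values of $c_n$ remain independent, each is 0 with probability at most $q^*$, and $K_n$ remains uniform. So the true oracle would answer any one of these queries with something other than $\bot$ with probability at most $e^{-2(\theta-q^*)^2n}+2^{-n}$.

The real run and the null run therefore differ with probability $2^{-\Omega(n)}$. The null run's prediction is independent of the value of $c_n$ at a fresh test instance, so it errs with probability at least $p-2^{-\Omega(n)}$.

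It remains to fix the oracle. Changing one value of $c_n$ changes the null run's error probability by at most $(T+1)/2^n$. By McDiarmid's inequality, this probability is at least $p-2/n$ except on a set of oracles of measure $2^{-\Omega(n)}$. By Markov's inequality, the two runs differ with probability at most $1/n$, again except on a set of measure $2^{-\Omega(n)}$.

There are countably many learners. By the Borel–Cantelli lemma, almost every oracle makes each of them have expected error at least $p-3/n$ for all large $n$. A learner with error $\epsilon$ and failure probability $\delta<p-\epsilon$ would contradict this. ◻

We can now treat an arbitrary finite set $B$ of Boolean functions. Let $\mathcal G_B$ contain, for each $k$, the $k$-input gates computed by formulas of size at most $k$ over $B$ and the constants. A formula need not use every input, so padding accommodates formulas of any polynomial size. Below, constants count as both disjunctions and conjunctions.

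**Theorem 5.** *Let $B$ be a finite set of Boolean functions.*

*(a) Suppose that the members of $B$ are all disjunctions, are all conjunctions, or all depend on at most one input. Then for all $0<\epsilon<\eta<1/2$ there is an oracle relative to which a noise-tolerant weak learner for $\mathcal G_B\circ C$ does not imply that $C$ can be learned to error $\epsilon$ at noise rate $\eta$ in polynomial time.*

*(b) Suppose that (a) does not apply and that all members of $B$ are affine over $\mathbb F_2$. Then a noise-tolerant weak learner for $\mathcal G_B\circ C$ yields error $\epsilon$ for $C$ in time $\mathrm{poly}(n,1/\epsilon)$, at every fixed noise rate below $1/2$. A noise-free weak learner does not suffice in general, unless parities can be learned with noise in polynomial time.*

*(c) In every other case, a noise-free weak learner for $\mathcal G_B\circ C$ implies that $C$ is agnostically learnable.*

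*The boosting results in (b) and (c) hold relative to every oracle.*

*Proof.* For disjunctions and unary functions, (a) follows from Theorem 4. For conjunctions, apply Theorem 4 and negate the concepts.

By Post's classification [17], exactly seven sets of Boolean functions are closed under composition and contain the projections and both constants. They are the projections and constants, the unary functions, the disjunctions, the conjunctions, the affine functions, the monotone functions, and all functions. Case (a) covers the first four.

In case (b), $B$ and the constants therefore express the XOR of two bits. A balanced tree then gives parity formulas of polynomial size, and Theorem 3 applies. For the second claim, let $C$ be the parities. Then $\mathcal G_B\circ C$ consists of affine functions, which Gaussian elimination learns without noise.

In case (c), $B$ and the constants express both AND and OR. Majority has monotone formulas of logarithmic depth [21], and every vote is a majority with some inputs fixed. So votes have formulas of polynomial size over $B$ and the constants, and Theorem 2 applies.

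Our boosters use the weak learner and its hypotheses only as subroutines, so they relativize. ◻

## 8 Conclusion

The noise rate limits a booster that can ask only about the target concept. It stops being a limit once the booster can ask about votes, parities or bounded thresholds of several copies of the target.

Two questions remain. The degree of the polynomial in Theorem 3 depends on the noise rate, and we do not know whether its running time can be made polynomial in $1/(1-2\eta)$, as it is for votes. We also do not know whether a noise-tolerant weak learner for DNF yields error $\epsilon$ for DNF itself in time polynomial in $1/\epsilon$.
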